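# The Largest Guaranteed Region of Fixed-Time Consensus for Mobile Agents Without a Common Frame Over Directed Switching Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—This note determines how large a set of initial states a distributed protocol can bring to consensus at a pre-assigned time, with bounded speed and under every admissible switching sequence, when the agents share no reference frame. Protocols are deterministic but may use labels, unlimited memory and messages, and discontinuous feedback. Suppose that information travels one hop per sample and every graph has a directed spanning tree. For $N$ agents placed uniformly at random on $S^{n-1}$, and protocols invariant under $x\mapsto-x$, the largest possible probability of such a set is exactly $2^{1-N}\sum_{j<n}\binom{N-1}{j}$. This is the probability that the agents already lie in an open hemisphere, so the classical hemisphere condition is optimal. On the circle, and for planar vehicles such as unicycles, the optimum is $N/2^{N-1}$. A memoryless motion planning protocol attains these values. With continuous multi-hop exchange and a spanning tree only in each union of $N$ consecutive graphs, the optimum changes by at most a factor $N$. On $SO(3)$ and $SE(3)$, its $N$th root lies asymptotically between $1/2-1/\pi\approx0.1817$ and Witsenhausen's constant $\alpha_4\le0.1943$. These two numbers coincide according to a recent preprint proving the double cap conjecture.

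## I. Introduction

Many coordination tasks for vehicles and spacecraft reduce to reaching a common state from relative measurements. In a vector space, averaging does this from every initial state, provided the switching graphs jointly contain a spanning tree often enough [1]–[3]. Zhao, Liu and Chen [4] showed that controllable linear agents on a fixed directed graph can even agree at a pre-assigned time. Each agent repeatedly plans a motion to its neighborhood average, over sampling intervals of summable length. They proposed nonlinear mobile agents over directed switching graphs as the next problem.

The state of a mobile agent includes an orientation, and the standard results for directed switching graphs then restrict the initial orientations. These must lie in an open semicircle on the circle [2], [5], in an open hemisphere on the sphere [6], and in a ball of radius less than $\pi/2$ on $SO(3)$ when only relative attitudes are measured [7]. Almost global convergence is known for fixed undirected graphs [8], [9]. Auxiliary variables or random gossip also give almost global asymptotic convergence for each switching signal fixed in advance [5], [10]. This suggests that the restrictions might be defects of the particular protocols. The counterexamples in [11], [12] leave this possibility open, since they concern specific feedback laws. The closest results covering all algorithms come from distributed computing, where topology rules out tasks such as approximate agreement on a cycle [13], [14]. Those results prescribe the allowed outputs and show that some input fails. They do not measure the set of inputs that can be handled.

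This note measures that set, and its contributions are threefold. Firstly, an upper bound is proved for every deterministic protocol without a common frame. The bound does not depend on the agent dynamics, and it applies even to the modest goal of bringing all headings into a hemisphere under every admissible switching sequence. Secondly, a nonlinear version of the protocol of [4] attains the bound on spheres and for planar vehicles, when information travels one hop per sample and each graph has a spanning tree. With multi-hop exchange and joint connectivity it is optimal within a factor $N$. Finally, for rigid bodies the optimal exponential rate is bounded by a classical constant of extremal geometry. Given the preprint [24], the ball of radius $\pi/2$ is optimal to exponential order.

*Notations*: $S^{n-1}$ is the unit sphere of $\mathbb R^n$, $I$ is the identity matrix, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The distance $d$ is the round one on spheres and a left-invariant Riemannian one on Lie groups.

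## II. Notation and Preliminaries

Graphs have vertex set $\{1,\dots,N\}$, and an edge $(j,i)$ means that agent $i$ listens to agent $j$. In a sequence $\mathcal G_0,\mathcal G_1,\dots$, the set $\mathcal N_i^k$ consists of $i$ and the agents to which it listens in $\mathcal G_k$. A vertex set is *closed* if no edge enters it from outside. A graph without a spanning tree has two disjoint nonempty closed sets.

A family $\mathcal F\subset\{\pm1\}^N$ *shatters* $J\subset\{1,\dots,N\}$ if its restrictions to $J$ include every sign pattern. Vectors $q_1,\dots,q_N\in\mathbb R^n$ are in *general position* if any $\min(n,N)$ of them are linearly independent. Put

$$
W(N,n)=2^{1-N}\sum_{j=0}^{n-1}\binom{N-1}{j}.
$$

**Lemma 1.** *The following classical facts hold.*

1. *(Borsuk–Ulam [15].) Every continuous odd map $S^n\to\mathbb R^n$ has a zero.*
2. *(Sauer–Shelah [16].) A family in $\{\pm1\}^m$ that shatters no set of size $\ell$ has at most $\sum_{j<\ell}\binom mj$ members.*
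3. *(Wendel [17].) For unit vectors $q_1,\dots,q_N$ in general position, exactly $2^NW(N,n)$ sign patterns $s$ put all $s_iq_i$ in an open hemisphere. In particular, $N$ independent uniform points of $S^{n-1}$ lie in an open hemisphere with probability $W(N,n)$.*

## III. Distributed Fixed-Time Consensus for Nonlinear Mobile Agents Over Directed Switching Graphs

Consider $N$ agents on a state space $M$, governed by either

$$
\dot x_i=(I-x_ix_i^T)u_i,\qquad M=S^{n-1},\quad n\ge2, \tag{1}
$$

or

$$
\dot x_i=x_i\sum_{a=1}^m u_{ia}B_a,\qquad M=G. \tag{2}
$$

In (2), $G$ is a connected matrix Lie group whose Lie algebra is generated by $B_1,\dots,B_m$. Examples are unicycles on $SE(2)$ and attitude kinematics on $SO(3)$ with two or three inputs.

Let $T_s>0$ be the settling time, and let $0=t_0<t_1<\cdots$ tend to $T_s$. The graph $\mathcal G_k$ is in force on $[t_k,t_{k+1})$. The information available to agent $i$ is its *history* $H_i^k$, starting from $H_i^0=(i,x_i(0))$. One of the following two assumptions is made.

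**Assumption 1** (one hop per sample). Every $\mathcal G_k$ has a spanning tree. The history $H_i^{k+1}$ consists of $i$ and all $H_j^k$ with $j\in\mathcal N_i^k$.

**Assumption 2** (multi-hop exchange). The union of any $N$ consecutive graphs has a spanning tree. The history $H_i^{k+1}$ consists of $i$, the subgraph of $\mathcal G_k$ induced by $i$ and the agents with a path to $i$, and the histories $H_j^k$ of all these agents.

Graph sequences satisfying the assumption in force are called *admissible*. Assumption 1 is the switching version of the sampled model in [4]. Assumption 2 covers continuous-time feedback and instantaneous relaying. In neither case is an agent told who listens to it.

**Definition 1.** A *protocol* consists of the instants $t_k$ and a deterministic rule that selects the input of agent $i$ on $[t_k,t_{k+1})$ from $H_i^{k+1}$. It must be *frame-free*: for a fixed graph sequence, replacing every $x_j(0)$ by $gx_j(0)$ replaces every $x_j(t)$ by $gx_j(t)$. Here $g=-I$ for (1), and $g$ is any element of $G$ for (2).

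Thus $x_i(t_k)$ is a function of $H_i^k$. No continuity is required. For (2), any rule that uses only the relative states $x_i^{-1}x_j$, and messages computed from them, is frame-free. For (1), the requirement follows from invariance under $O(n)$, or under $SO(n)$ when $n$ is even.

**Definition 2.** An initial state belongs to the *guaranteed region* $\Omega\subset M^N$ of a protocol if there is $v<\infty$ such that, for every admissible sequence, all agents move with speed at most $v$ and

$$
\lim_{t\to T_s}d(x_i(t),x_j(t))=0\qquad\text{for all }i,j.
$$

The bound $v$ may depend on the initial state.

To measure $\Omega$, draw the initial states independently from rotation-invariant laws. On spheres, $SO(2)$ and $SO(3)$ this means the uniform law. On $SE(2)$ and $SE(3)$, any laws invariant under rotation about the origin may be used, and the orientations are then uniform. Let $p_N$ be the supremum of $\Pr(E)$ over all protocols and all measurable $E\subset\Omega$.

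The following protocol will turn out to be optimal. Write $q_i$ for the *heading* of agent $i$. It is $x_i$ on the sphere and $(\cos\theta_i,\sin\theta_i)^T$ on $SO(2)$ and $SE(2)$. At time $t_k$, agent $i$ chooses a target $\bar x_i$ with heading

$$
\bar q_i=\frac{\sum_{j\in\mathcal N_i^k}q_j(t_k)}{\big\|\sum_{j\in\mathcal N_i^k}q_j(t_k)\big\|}. \tag{3}
$$

On $SE(2)$, the target position is the mean position over $\mathcal N_i^k$. If the sum in (3) vanishes or $\bar q_i=-q_i(t_k)$, the agent rests. As in [4], take

$$
h_k=t_{k+1}-t_k=\frac{6T_s}{\pi^2(k+1)^2}.
$$

On the sphere, the agent follows the shortest arc to $\bar x_i$ at constant speed. For (2), it applies

$$
u_i(t)=\frac1{h_k}\,v_g\!\left(\frac{t-t_k}{h_k}\right),\qquad g=x_i(t_k)^{-1}\bar x_i, \tag{4}
$$

with $v_g$ from Lemma 2 below. Since $g$ depends only on relative states, this protocol is frame-free. It uses no labels, messages or earlier samples, and does not depend on $N$.

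**Lemma 2** (Chow and ball–box theorems [18]). *For every $g\in G$ there is a bounded input $v_g:[0,1]\to\mathbb R^m$ steering (2) from $I$ to $g$. These inputs can be chosen so that $\sup\|v_g\|\le C\,d(I,g)^\kappa$ for $g$ near $I$, with constants $C,\kappa>0$.*

**Lemma 3** ([1]–[3]). *Suppose that the union of any $N$ consecutive graphs has a spanning tree. Let $y_i^{k+1}$ be a convex combination of the vectors $y_j^k$, $j\in\mathcal N_i^k$, with all weights at least $\eta>0$. Then $\max_{i,j}\|y_i^k-y_j^k\|\le C\rho^k\max_{i,j}\|y_i^0-y_j^0\|$, where $C$ and $\rho<1$ depend only on $N$ and $\eta$.*

**Lemma 4.** *Under either assumption, the guaranteed region of the above protocol contains every initial state whose headings lie in an open hemisphere. From such a state the inputs are bounded and tend to zero as $t\to T_s$.*

**Proof**: Choose a unit vector $c$ with $\eta=\min_ic^Tq_i(0)>0$. The denominator in (3) is at most $|\mathcal N_i^k|$, so $c^Tq_i(t_k)\ge\eta$ for all $i,k$ by induction. In the coordinates $y_i^k=q_i(t_k)/c^Tq_i(t_k)$, the update is

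$$
y_i^{k+1}=\frac{\sum_{j\in\mathcal N_i^k}c^Tq_j(t_k)\,y_j^k}{\sum_{j\in\mathcal N_i^k}c^Tq_j(t_k)},
$$

with weights at least $\eta/N$. Lemma 3 applies to the $y_i^k$ and to the positions. The map $y\mapsto y/\|y\|$ is Lipschitz on $\{c^Ty=1\}$. Hence the distances between agents at time $t_k$, and from each agent to its target, are $O(\rho^k)$ uniformly over admissible sequences.

By Lemma 2 there is $k_1$, independent of the sequence, such that the inputs on the $k$th interval are $O(k^2\rho^{\kappa k})$ for $k\ge k_1$. On the sphere, take $\kappa=1$. Only finitely many executions are possible before $t_{k_1}$. So the inputs are uniformly bounded, they tend to zero, and the motion between samples vanishes. ∎

The converse needs only one symmetry. A *reversal of dimension $n$* is a pair $(\sigma,\varphi)$, where $\sigma$ is one of the symmetries in Definition 1, $\sigma^2=I$, and $\varphi:M\to S^{n-1}$ is continuous with

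$$
\varphi(\sigma x)=-\varphi(x).
$$

On the sphere, take $\sigma=-I$ and $\varphi(x)=x$. On $SO(2)$ and $SE(2)$, take the rotation by $\pi$ and the heading, with $n=2$. In a group of $\ell\times\ell$ matrices, every element $\sigma$ of order two gives a reversal of dimension $\ell^2$, with

$$
\varphi(x)=\frac{(I-\sigma)x}{\|(I-\sigma)x\|}. \tag{5}
$$

Fix a protocol and a reversal. Let $\Omega_k$ be the set of initial states for which every admissible sequence leaves $\varphi(x_1(t_k)),\dots,\varphi(x_N(t_k))$ in some open hemisphere. From an initial state in $\Omega$, all trajectories stay in one compact set and satisfy $d(x_i(t_k),x_j(t_k))\le2v(T_s-t_k)$. Uniform continuity of $\varphi$ on that set gives

$$
x\in\Omega\quad\Longrightarrow\quad x\in\Omega_k\ \text{ for all large }k. \tag{6}
$$

Write $(+1)\cdot x=x$ and $(-1)\cdot x=\sigma x$. A set $E\subset M^N$ *$\sigma$-shatters* a set $J$ of agents if there are states $a_i$, $i\in J$, with the following property: for every $s\in\{\pm1\}^J$, some $x^s\in E$ has $x_i^s=s_i\cdot a_i$ for all $i\in J$.

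**Lemma 5.** *Let $r=n+1$ under Assumption 1 and $r=n+2$ under Assumption 2. Neither $\Omega$ nor any $\Omega_k$ $\sigma$-shatters a set of $r$ agents.*

**Proof**: Shattering involves finitely many initial states, so by (6) it suffices to treat $\Omega_k$. Suppose that $\Omega_k$ $\sigma$-shatters $J$, with $|J|=r$. An admissible execution will be assigned to each $z\in S^n$.

First, the executions are constructed. Choose $b_i\in\mathbb R^{n+1}$, $i\in J$, in general position. Put

$$
w_i^0(z)=|b_i^Tz|,\qquad s_i(z)=\operatorname{sign}(b_i^Tz),
$$

with $\operatorname{sign}0=1$. At most $n$ of these weights vanish. The execution for $z$ starts from $x^{s(z)}$. At step $l$, some agents of $J$ are *active*, and each active agent has a threshold $\theta_i^l$:

- Under Assumption 1, all of $J$ is active and $\theta_i^l=w_i^l/2$.
- Under Assumption 2, the agents of $J$ are active one at a time in a fixed cyclic order. Here $\theta_i^l=m^l/2$, where $m^l$ is the second largest of the weights $w_j^l$, counted with multiplicity.

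An active agent $i$ listens to the agents $j\in J$ with $w_j^l\ge\theta_i^l$, and its weight becomes

$$
w_i^{l+1}=\min\Big\{w_i^l,\ \min_{j\in J}|w_j^l-\theta_i^l|\Big\}. \tag{7}
$$

An inactive agent of $J$ listens to nobody and keeps its weight. Each agent outside $J$ listens to all of $J$. The weights are continuous even functions of $z$, nonincreasing in $l$. In particular, $z$ and $-z$ give the same graphs.

Secondly, some weight always stays positive. Under Assumption 1, let $i$ have the smallest positive weight. No weight equals $w_i^l/2$, so $w_i^{l+1}>0$. Under Assumption 2, at least two weights are positive initially, and this persists. If three or more are positive, at most one is lost in a step. If exactly two are positive, every weight is either $0$ or at least $m^l>0$, so none equals the threshold and none is lost.

Thirdly, the sequence is admissible. Under Assumption 1, everybody listens to an agent of largest weight. Under Assumption 2, it suffices to show that any $r$ consecutive graphs jointly have a spanning tree on $J$. Otherwise their union has disjoint nonempty closed sets $A,B\subset J$. Say that a set is *on top* at step $l$ if one of its members has weight at least $m^l$. An active agent listens to every agent of such weight, so $A$ is on top whenever one of its members is active.

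Once on top, $A$ stays on top through these $r$ steps. Indeed, let $j\in A$ have $w_j^l\ge m^l$. If $j$ is inactive, its weight is unchanged while $m^{l+1}\le m^l$. If $j$ is active, it listens to another agent $j'$ with $w_{j'}^l\ge m^l$, and $j'$ is an inactive member of $A$. Both $A$ and $B$ have an active member during the $r$ steps, and we may assume that $A$ has one first. The later active member of $B$ then listens to a member of $A$, a contradiction.

Fourthly, the following claim holds for all $l$:

> If $w_i^l(z)>0$, then $H_i^l$ is constant on a neighborhood of $z$, and it contains the initial states only of agents $j\in J$ with $w_j^0(z)>0$.

For $l=0$ this holds because $s_i$ is constant near $z$. Suppose that $w_i^{l+1}(z)>0$, so that $w_i^l(z)>0$. If $i$ is inactive, $H_i^{l+1}$ is determined by $H_i^l$. If $i$ is active, then $\theta_i^l(z)>0$, and by (7) no weight equals it. The set of agents to which $i$ listens is therefore constant near $z$ and consists of agents of positive weight. Under Assumption 2, those other than $i$ listen to nobody, so no longer path reaches $i$. The claim follows by induction.

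Finally, let $x_i(t_k;z)$ denote the states in the execution for $z$, and define

$$
F(z)=\sum_{i\in J}w_i^k(z)\,\varphi\big(x_i(t_k;z)\big)\in\mathbb R^n.
$$

The unit vector in each term is locally constant wherever its weight is positive. Hence $F$ is continuous. The initial states $x^{s(-z)}$ and $\sigma x^{s(z)}$ agree at all $j\in J$ with $w_j^0(z)>0$. By the claim and the frame-free property, $x_i(t_k;-z)=\sigma x_i(t_k;z)$ whenever $w_i^k(z)>0$. Hence $F$ is odd.

By Lemma 1, $F(z)=0$ for some $z$. The weights are nonnegative and not all zero, so the vectors $\varphi(x_i(t_k;z))$ lie in no open hemisphere. This contradicts $x^{s(z)}\in\Omega_k$. ∎

The main results can now be stated.

**Theorem 1.** *Consider any protocol and any reversal $(\sigma,\varphi)$ of dimension $n$. Let the initial states be independent with $\sigma$-invariant laws. Then every measurable subset of $\Omega$, or of any $\Omega_k$, has probability at most $W(N,n)$ under Assumption 1, and at most $W(N,n+1)$ under Assumption 2.*

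**Proof**: Let $\Omega_*$ be $\Omega$ or $\Omega_k$. Fix $x\in M^N$, write $s\cdot x=(s_i\cdot x_i)_i$, and put

$$
\mathcal F=\{s\in\{\pm1\}^N:\ s\cdot x\in\Omega_*\}.
$$

The protocol is frame-free, so $\mathcal F=-\mathcal F$. By Lemma 5, $\mathcal F$ shatters no set of size $r$. If the members with $s_N=1$ shattered a set $J\subset\{1,\dots,N-1\}$ of size $r-1$, then they and their negatives would shatter $J\cup\{N\}$. Lemma 1 therefore gives

$$
|\mathcal F|\le2\sum_{j=0}^{r-2}\binom{N-1}{j}=2^NW(N,r-1). \tag{8}
$$

The random initial state $X$ has the same law as $s\cdot X$ for every $s$. For measurable $E\subset\Omega_*$, it follows that

$$
\Pr(X\in E)=2^{-N}\,\mathbb E\,\big|\{s:\ s\cdot X\in E\}\big|\le W(N,r-1).\qquad∎
$$

**Theorem 2.** *Consider (1), or consider (2) on $SO(2)$ or $SE(2)$ and set $n=2$. Let $T_s>0$ be arbitrary.*

1. *Under Assumption 1, $p_N=W(N,n)$, and the protocol of Lemma 4 attains this value. On the circle and on $SE(2)$, it equals $N/2^{N-1}$.*
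2. *Under Assumption 1, suppose that a guaranteed region contains all initial states with headings in an open hemisphere. Then it contains no other initial state with headings in general position.*
3. *Under Assumption 2, $W(N,n)\le p_N\le W(N,n+1)\le N\,W(N,n)$.*

**Proof**: Lemma 4 and Wendel's formula give the lower bounds, and Theorem 1 gives the upper bounds. The last inequality follows from $\binom{N-1}{n}\le(N-1)\binom{N-1}{n-1}$.

For part 2, let $x$ have headings in general position. By Lemma 1, the patterns $s$ that put the headings of $s\cdot x$ in an open hemisphere already exhaust the bound (8). So $x$ is in the region only if the pattern $(1,\dots,1)$ is among them. ∎

**Remark 1.** Studying all executions as one topological space is the method of [13]. The link between shattering and the Borsuk–Ulam theorem also appears in learning theory [19], and the symmetric count (8) is known from hyperplane arrangements [20]. The proof of Theorem 1 does not use the form of (1) or (2), so it applies equally to force or torque inputs. By (5), the guaranteed region is exponentially small in $N$, for $\sigma$-invariant initial laws, on every matrix group with an element $\sigma$ of order two.

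**Remark 2.** In Definition 2, the bad switching sequence may depend on the initial state. This is why the almost global results of [5], [10] are consistent with Theorem 2. Under an actuator limit the distinction disappears. Suppose that headings always turn at rate at most $v$. Suppose also that, for each admissible sequence, consensus at $T_s$ holds for almost every state of a measurable set $E$. Choose $k$ with $2v(T_s-t_k)<\pi/2$. There are finitely many choices of $\mathcal G_0,\dots,\mathcal G_{k-1}$, so almost all of $E$ lies in $\Omega_k$. Theorem 1 then bounds $\Pr(E)$.

**Remark 3.** The bound on $\Omega_k$ does not use $t_k\to T_s$. Take $t_k=k\tau$ in Assumption 2, with any dwell time $\tau>0$. An initial state from which the headings synchronize asymptotically, uniformly over admissible signals, lies in $\Omega_k$ for all large $k$. Such states therefore obey (8) and have probability at most $W(N,n+1)$. The limitation is thus caused neither by the deadline nor by fast switching.

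## IV. Application to Spacecraft Attitude and Pose Synchronization

This section treats (2) on $SO(3)$ and $SE(3)$. Let $\mu$ be the uniform probability on $SO(3)$, and measure distance by rotation angle. A ball of radius $\pi/2$ has measure

$$
\int_0^{\pi/2}\frac{1-\cos\theta}{\pi}\,d\theta=\frac12-\frac1\pi. \tag{9}
$$

The protocol is adapted as follows. Agent $i$ represents its attitude by a unit quaternion $q_i$, and those of its neighbors by quaternions with $q_j^Tq_i>0$. If this is impossible, it rests. Otherwise it takes (3) as its target attitude, takes the mean position as its target position on $SE(3)$, and applies (4). Left multiplication by a unit quaternion is orthogonal, so this protocol is frame-free.

A single reversal would only give an upper bound with exponential rate $1/2$. The sharper bound uses all *half-turns*, that is, all rotations by $\pi$. Two attitudes differ by a half-turn exactly when their quaternions are orthogonal. Let $\alpha_4$ be Witsenhausen's constant: the supremum of the normalized measures of measurable subsets of $S^3$ with no two orthogonal points. A measurable subset of $SO(3)$ with no two points differing by a half-turn thus has measure at most $\alpha_4$.

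Let $\nu$ be the law of a half-turn about a uniformly random axis. The next lemma uses the compactness argument of [21].

**Lemma 6.** *For every $\beta>\alpha_4$ there is $\delta>0$ such that every measurable $A\subset SO(3)$ with $\mu(A)\ge\beta$ satisfies $\int\mu(A\cap\gamma A)\,d\nu(\gamma)\ge\delta$.*

**Proof**: The integral equals $\langle1_A,T1_A\rangle$, where $Tf(x)=\int f(\gamma x)\,d\nu(\gamma)$. The measure $\nu$ is conjugation invariant. Hence $T$ acts on the matrix coefficients of the irreducible representation of dimension $2l+1$ by the normalized character value $(-1)^l/(2l+1)$. So $T$ is compact on $L^2(\mu)$.

If the lemma fails, a weak limit of indicator functions gives $f$ with $0\le f\le1$, $\int f\ge\beta$ and $\langle f,Tf\rangle=0$. The set $A=\{f>0\}$ has measure at least $\beta$, and $\mu(A\cap\gamma A)=0$ for $\nu$-almost every $\gamma$. By continuity in $\gamma$, this holds for every half-turn. If $x$ and $\gamma x$ were both density points of $A$, then $A\cap\gamma A$ would have positive measure. The density points thus form a set of measure greater than $\alpha_4$ with no two points differing by a half-turn, which is impossible. ∎

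**Lemma 7.** *Let $r\ge1$ and $\alpha_4<\beta<1$. For all large $N$, every measurable $E\subset SO(3)^N$ with $\mu^N(E)\ge\beta^N$ $\gamma$-shatters some set of $r$ agents for some half-turn $\gamma$.*

**Proof**: Put $b=\log(1/\beta)$ and fix $\alpha_4<\beta_2<\beta_1<\beta$. Choose $c\in(0,1/2)$ so small that

$$
\frac{b+\operatorname{ent}(c)}{1-c}<\log\frac1{\beta_1}, \tag{10}
$$

where $\operatorname{ent}$ is the binary entropy in natural units. Take $\delta$ from Lemma 6 for $\beta_2$, and put $\varepsilon=\delta(\beta_1-\beta_2)/2$ and $L=\lceil r/\varepsilon\rceil$. Replace $E$ by a compact subset of measure at least $\beta^N/2$. Below, $D$ denotes relative entropy, and all error terms are uniform in $E$ as $N\to\infty$.

First, $L$ nearly independent coordinates are found by the conditioning technique of [22]. Let $X$ be uniform on $E$, let $\omega$ be an independent uniform permutation of the agents, and put $Y_t=X_{\omega(t)}$. Define

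$$
d_t=\mathbb E\,D\big(\operatorname{Law}(Y_{t+1}\mid\omega,Y_1,\dots,Y_t)\,\big\|\,\mu\big),\qquad0\le t<N.
$$

Since $\omega$ is uniform, $d_t$ is unchanged if $Y_{t+1}$ is replaced by any later $Y_{t+j}$. Further conditioning cannot decrease expected relative entropy, so $0\le d_t\le d_{t+1}$. The chain rule gives

$$
\sum_td_t=-\log\mu^N(E)\le Nb+\log2.
$$

With $m=\lfloor\sqrt N\rfloor$, it follows that $d_{mL}\le b+o(1)$. Hence some $t\in\{0,L,\dots,(m-1)L\}$ has $d_{t+L}-d_t=O(N^{-1/2})$.

Let $P$ be the law of $(Y_{t+1},\dots,Y_{t+L})$ given $\omega,Y_1,\dots,Y_t$, and let $P_1,\dots,P_L$ be its marginals. Put

$$
U=\frac1L\sum_jD(P_j\|\mu),\qquad V=D\Big(P\,\Big\|\,\prod_jP_j\Big)=D(P\|\mu^L)-LU.
$$

Then $\mathbb EU=d_t\le b+o(1)$ and $\mathbb EV=\sum_{j=0}^{L-1}(d_{t+j}-d_t)=O(N^{-1/2})$. So some outcome of the conditioning has $U+N^{1/4}V\le b+o(1)$. Fix such an outcome and number the $L$ agents concerned by $1,\dots,L$. Then $P$ is supported on the projection of $E$ to these agents, and

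$$
U\le b+o(1),\qquad V=o(1). \tag{11}
$$

Secondly, a common half-turn is selected. Let $A_j$ be the set where the density of $P_j$ is at least $c$, so that $P_j(A_j)\ge1-c$. The data processing inequality, applied to $A_j$ and its complement, gives

$$
D(P_j\|\mu)\ge(1-c)\log\frac1{\mu(A_j)}-\operatorname{ent}(c).
$$

By (10) and (11), the geometric mean of the $\mu(A_j)$ is at least $\beta_1$ for large $N$, and so is their arithmetic mean. At least $(\beta_1-\beta_2)L$ of the sets therefore have measure at least $\beta_2$. By Lemma 6 and averaging, some half-turn $\gamma$ satisfies

$$
\frac1L\sum_j\mu(A_j\cap\gamma A_j)\ge2\varepsilon.
$$

Thus $\mu(A_j\cap\gamma A_j)\ge\varepsilon$ for at least $\varepsilon L\ge r$ indices. Let $J$ consist of $r$ of them.

Finally, put $Q=\prod_{j\in J}(A_j\cap\gamma A_j)$, and let $E_J$ be the projection of $E$ to $J$. By (11) and Pinsker's inequality, $\prod_{j\in J}P_j$ gives mass $o(1)$ to the complement of $E_J$. Its density is at least $c^r$ on $Q$, so $\mu^r(Q\setminus E_J)=o(1)$. On the other hand, $\mu^r(Q)\ge\varepsilon^r$, and applying $\gamma$ to any subset of the coordinates preserves both $Q$ and $\mu^r$. Once $2^r\mu^r(Q\setminus E_J)<\varepsilon^r$, some point of $Q$ has all $2^r$ of these images in $E_J$. ∎

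**Theorem 3.** *Consider (2) on $SO(3)$ or $SE(3)$, under either assumption and with any $T_s>0$. The guaranteed region of the quaternion protocol contains every initial state whose attitudes lie in an open ball of radius $\pi/2$. Moreover,*

$$
p_N\ge\Big(\frac12-\frac1\pi\Big)^N\quad\text{for all }N,\qquad\qquad\limsup_{N\to\infty}p_N^{1/N}\le\alpha_4.
$$

**Proof**: Attitudes in such a ball have quaternions with $c^Tq_i>\cos(\pi/4)$, where $c$ represents the center. These have pairwise positive inner products, so each agent uses them up to a common sign. As in Lemma 4, the update (3) does not decrease $\min_ic^Tq_i$. This situation therefore persists, and the rest of the proof of Lemma 4 applies unchanged. The lower bound follows from (9).

For the upper bound, fix a protocol, a Borel set $E\subset\Omega$ and $\beta\in(\alpha_4,1)$. The matrices have size at most $4$. By (5) and Lemma 5, for no half-turn $\gamma$ does $\Omega$ $\gamma$-shatter a set of $18$ agents. For each $x\in M^N$, the same is then true of

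$$
E^x=\{(R_1,\dots,R_N)\in SO(3)^N:\ (R_ix_i)_i\in E\}.
$$

Lemma 7 gives $\mu^N(E^x)<\beta^N$ for all $N$ beyond a threshold that depends only on $\beta$. The initial states are independent with rotation-invariant laws, so $\Pr(X\in E)=\mathbb E\,\mu^N(E^X)\le\beta^N$. Let $\beta$ decrease to $\alpha_4$. ∎

**Remark 4.** It is shown in [23] that $\alpha_4\le0.194297$. The recent preprint [24, Corollary 4.2] proves the double cap conjecture: two opposite caps of radius $\pi/4$ have the largest measure among subsets of a sphere with no orthogonal pair. On $S^3$ this says that $\alpha_4=1/2-1/\pi$, and Theorem 3 becomes

$$
\lim_{N\to\infty}p_N^{1/N}=\frac12-\frac1\pi.
$$

Only this last identity relies on [24].

**Example.** Take six agents, as in the example of [4], under Assumption 1. For planar vehicles, the best protocol guarantees consensus with probability exactly $3/16$. For pointing directions on $S^2$, the value is exactly $1/2$. With twenty agents, these values fall to about $3.8\times10^{-5}$ and $3.6\times10^{-4}$. The memoryless protocol of Lemma 4 attains all four.

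## V. Conclusions

This note has examined fixed-time consensus of nonlinear mobile agents that share no frame, with bounded speed and under worst-case directed switching. With one hop per sample and a spanning tree in every graph, the semicircle and hemisphere conditions describe regions of the largest possible probability. Labels, memory and messages give no gain over motion planning toward the neighborhood mean. With multi-hop exchange and joint connectivity, they gain at most a factor $N$. For rigid bodies, the optimal exponential rate lies between $1/2-1/\pi$ and $\alpha_4$, which agree by [24]. The exact optimum under Assumption 2 and the subexponential factor on $SO(3)$ remain open.
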